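# An Equipartition Law for Frozen Noise Injection Nodes in Delocalized Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A frozen Noise Injection Node (NIN) feeds a network a Gaussian number of variance $\sigma^2$, drawn once for each of the $n$ training samples. We prove that the weight of such a node, attached to the output and optimized at each step, is asymptotically Gaussian with variance equal to the *test* error divided by $n\sigma^2$. The setting is square loss, Gaussian inputs, a centered output, and full-batch gradients perturbed by Gaussian noise of bounded total inverse variance. The labels need only a bounded fourth moment. The optimizer and the ratio of samples to parameters are arbitrary. The law holds on runs in which the network stays delocalized and its predictions have bounded 4-variation in time. For smooth multi-layer perceptrons of width proportional to the input dimension, delocalization follows from bounded spectral norms and vanishing influence of each neuron. With one hidden layer, bounded initialization and normalized steps of bounded total length, every run qualifies. This includes nonlinear networks with as many samples as parameters, whose weights move macroscopically and whose generalization gap does not vanish.

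## 1 Introduction

The training error of a neural network can be read off at every step, but the test error cannot. Levi, Bloch, Freytsis and Volansky [1] proposed probing training with NINs, which pass pure noise to the network through trainable Noise Injection Weights (NIWs). They observed that the NIWs are suppressed even when the noise is frozen and could be memorized. They suggested that this suppression is related to generalization, and left the relation open.

Related facts are known for linear predictors. Generalized cross-validation was derived as leave-one-out in a rotated basis of sample space [2]. It is accurate for kernel ridge regression under concentration assumptions [3], but fails for early-stopped gradient descent [4]. A non-rigorous formula of Ref. [5] gives a fully learned kernel mode the variance (test error)$/n$, which is the static, linear precursor of our law. Ref. [6] estimates the test error, and derives Gaussian limits for debiased coefficients, after a fixed number of Lipschitz iterations in Gaussian linear models.

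For nonlinear networks, Ref. [7] estimates the test error along gradient descent when the width is bounded, the labels are single-index, and $n$ is proportional to the input dimension $d$. Ref. [8] instead modifies the algorithm so that training and test errors agree. For width of order $d$ and $n$ of order $d^2$, dynamical equations have been derived non-rigorously for a Gaussian surrogate of quadratic networks [9].

In this work we show that a frozen NIW measures the test error, without solving the dynamics. We assume square loss, Gaussian inputs, a centered output, noisy full-batch gradients, and NINs at the output. Our main results are:

(i) On *regular* runs, meaning that the network stays delocalized and its predictions have bounded 4-variation, a NIW optimized at each step is asymptotically a Gaussian process. Its rescaled covariance is that of the test residual (Theorem 1). No stability, convexity or convergence of the optimizer is assumed.

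(ii) For smooth Multi-Layer Perceptrons (MLPs) of width proportional to $d$, delocalization reduces to bounds on spectral norms and on single-neuron influence. Norm control alone makes every run regular for one hidden layer, and for deep networks with grouped layers trained for a bounded number of steps (Theorem 2).

(iii) In the limit of many small steps, the law on regular runs extends to a NIW trained from zero by plain gradient descent, at any fixed stable rate. The node then measures the test error of a moving average of the predictions (Theorem 3).

To our knowledge, this is the first asymptotically exact identity for the test error that holds for arbitrary optimizers on nonlinear networks with as many samples as parameters. It does not contain the result of Ref. [7], which concerns narrow networks and needs no gradient noise.

The proof draws on the dynamical cavity method [10], on Girsanov and relative entropy arguments for noisy dynamics [11, 12], and on second-order Poincaré inequalities [13].

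## 2 Training with Frozen Noise Nodes

Let $(x_i,y_i)_{i\le n}$ be i.i.d., with $x\sim\mathcal N(0,I_d)$ and $\mathbb E y^4\le K$. The law of $y$ given $x$ is otherwise arbitrary. We write $\langle\cdot\rangle$ for the average over a fresh sample with everything else fixed, and $\|\cdot\|_2$ for the corresponding $L^2$ norm. A plain $\nabla$ acts on $x$.

The network $f(x;\theta)$ is $C^2$ in $x$, and its parameter gradient $\psi=\nabla_\theta f$ is $C^1$ in $x$. We take it centered: $\langle f\rangle=0$ and $\langle\psi\rangle=0$. This is automatic for odd activations without biases, and otherwise amounts to subtracting the mean output.

We attach $J$ NINs to the output. Their values $\epsilon_i\sim\mathcal N(0,\sigma^2I_J)$ are drawn once, independently of each other and of the data. The loss is

$$
L(\theta,w)=\frac1{2n}\sum_{i=1}^n\big(f(x_i;\theta)+w\cdot\epsilon_i-y_i\big)^2 .
$$

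At steps $t=1,\dots,N$, training proceeds as

$$
\theta_t=\mathcal A_t(\omega,G_1,\dots,G_{t-1}),\qquad
w_t=\arg\min_wL(\theta_t,w),\qquad
G_t=n\nabla_\theta L(\theta_t,w_t)+h_t^{-1/2}B_t. \tag{1}
$$

The $B_t$ are independent standard Gaussian vectors and $\omega$ is an independent seed. The optimizer $\mathcal A_t$ is *any* measurable map. The deterministic numbers $h_t>0$ obey

$$
\sum_{t\le N}h_t\le K .
$$

This allows a bounded number of steps with any fixed noise level, however small. It also allows Langevin dynamics on $nL$ at a fixed temperature $\vartheta>0$ for a bounded time, with any step size $\gamma$, for which $h_t=\gamma/2\vartheta$. We call $\mathcal T=\sigma(\omega,G_1,\dots,G_N)$ the *transcript*.

Write $f_t,\psi_t$ for the functions at $\theta_t$. Define the test residual, the training residuals and the test error by

$$
e_t(x,y)=f_t(x)-y,\qquad r_{t,i}=e_t(x_i,y_i),\qquad \mathcal E_t=\langle e_t^2\rangle .
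$$

Let $\mathsf E$ and $\Psi_t$ be the matrices with rows $\epsilon_i$ and $\psi_t(x_i)$. Then $U=\mathsf E(\mathsf E^T\mathsf E)^{-1/2}$ is a uniformly random orthonormal $n\times J$ frame, and solving for $w_t$ gives

$$
\tau_t:=U^Tr_t,\qquad
\sigma\sqrt n\,w_t=-\Big(\frac{\mathsf E^T\mathsf E}{n\sigma^2}\Big)^{-1/2}\tau_t,\qquad
n\nabla_\theta L=\Psi_t^T(I-UU^T)r_t. \tag{2}
$$

The matrix in parentheses tends to $I_J$, so $\tau_t$ is the NIW in natural units, up to sign.

A freshly drawn node is independent of $r_t$, and satisfies $\mathbb E_U|\tau_t|^2=J|r_t|^2/n$. It therefore reads the training error. A frozen node has influenced $r_t$ at all earlier steps, and we show that this influence supplies the generalization gap.

## 3 Linear Toy Model

Suppose that $f(x;\theta)=v(\theta)\cdot x$, as in a deep linear network, and that $(x,y)$ is jointly Gaussian and centered. Let $Z$ have rows $(x_i,y_i)$. By Eq. (2), the optimizer sees the data only through $(I-UU^T)Z$. Given $U$, the rows of $U^TZ$ are independent of this matrix and are distributed as $J$ fresh samples. The residuals on these rows are exactly $\tau_t$. Hence

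$$
\tau_t\mid\mathcal T\ \sim\ \mathcal N(0,\mathcal E_tI_J).
$$

Each node holds out a random mixture of the training samples. This is the rotation idea of Ref. [2].

For a nonlinear network the symmetry is lost, since a mixture of residuals is not the residual of any sample. The conclusion can fail too: App. E gives a counterexample in which one input coordinate gates the output. We therefore need a condition that excludes such dominant units.

## 4 Relating the NIWs to the Test Error

We let $n\to\infty$ with $K$ and $J$ fixed, and fix a sequence $\delta=\delta_n\to0$. Everything else may depend on $n$.

**Definition.** A run is *regular*, an event denoted $\mathcal R\in\mathcal T$, if the following hold.

- **(R1)** For all $t$ and $x$, $|\nabla f_t|\le K$ and $|\psi_t|+\|\nabla\psi_t\|_F\le K(1+|x|/\sqrt d)$.
- **(R2)** For all $t$, $\langle\|\nabla^2f_t\|_{\rm op}^4\rangle+\langle\|\nabla\psi_t\|_{\rm op}^4\rangle\le\delta^4$.
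- **(R3)** For every increasing sequence of steps $s_0<s_1<\cdots$, $\sum_j\|f_{s_j}-f_{s_{j-1}}\|_2^4\le K$.

We call a network *delocalized* if it satisfies (R1) and (R2). It need not be close to linear, because its Hessian may still have Frobenius norm of order one. For bounded $N$, (R3) follows from (R1) after enlarging $K$. None of the conditions restricts the sensitivity of the dynamics to perturbations.

**Theorem 1 (Equipartition).** *Consider the training process of Sec. 2. Fix $p$, and let $t_1,\dots,t_p$ be deterministic steps, possibly depending on $n$. Set $\mathsf C_{ab}=\langle e_{t_a}e_{t_b}\rangle$, and let $\mathcal N_{\mathsf C}$ be the law of a $J\times p$ matrix with independent $\mathcal N(0,\mathsf C)$ rows. For every bounded continuous $\Phi$,*

$$
\mathbb E\Big[\mathbf 1_{\mathcal R}\,\Big|\,\mathbb E\big[\Phi(\sigma\sqrt n\,w_{t_1},\dots,\sigma\sqrt n\,w_{t_p})\,\big|\,\mathcal T\big]-\mathcal N_{\mathsf C}(\Phi)\Big|\Big]\longrightarrow0 .
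$$

*Moreover, the laws of the transcript with and without the nodes, restricted to $\mathcal R$, have total variation distance tending to zero.*

In particular, suppose that with probability tending to one the run is regular and $\mathcal E_t$ is bounded away from zero. Then

$$
\frac{n\sigma^2|w_t|^2}{\mathcal E_t}\ \Longrightarrow\ \chi^2_J. \tag{3}
$$

The energy $\frac12n\sigma^2w^2$ of each node is distributed as in thermal equilibrium at temperature $\mathcal E_t$. Eq. (3) gives asymptotically exact confidence intervals for the test error of the network actually trained, of relative width $O(J^{-1/2})$.

We next verify regularity for MLPs of fixed depth $D$. Let

$$
x^{(0)}=\Sigma^{1/2}x,\quad z^{(\ell)}=W_\ell x^{(\ell-1)},\quad x^{(\ell)}=\phi(z^{(\ell)}),\quad F=a\cdot x^{(D)},\quad f=F-\langle F\rangle .
$$

Here $\phi\in C^2$ is fixed, $\phi'$ and $\phi''$ are bounded, and $\|\Sigma\|_{\rm op}\le K_0$. All widths lie in $[d/K_0,K_0d]$, and $d\to\infty$. The parameter $\theta$ consists of any subset of the entries of $\sqrt d\,W_\ell$ and $\sqrt d\,a$. The largest influence of a hidden neuron is

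$$
\pi(x)=\max_{\ell\ge1,\,j}\big|\partial F/\partial x^{(\ell)}_j\big| .
$$

**Theorem 2 (MLPs).** *The following hold with a suitable constant $K$ and sequence $\delta\to0$.*

*(a) If $\|W_\ell\|_{\rm op}\le K_0$, $|a|\le K_0$ and $\langle\pi\rangle\le\delta'_n$ for a given sequence $\delta'_n\to0$, the network is delocalized.*

*(b) Let $D=1$, with any number of steps. A run is regular if initially $\|W\|_{\rm op},\sqrt d\,\|a\|_\infty\le K_0$ and the updates satisfy*

$$
\sum_t\big(\|\Delta W_t\|_{\rm op}+\sqrt d\,\|\Delta a_t\|_\infty\big)\le K_0 .
$$

*(c) Let $N$ be bounded, and let $W_2,\dots,W_D$ be block diagonal with matching blocks of width $o(d)$. A run is regular if $\|W_\ell\|_{\rm op},\sqrt d\,\|a\|_\infty\le K_0$ throughout.*

Case (b) covers orthogonalized momentum updates of $W$, as in Muon [14], combined with sign updates of $\sqrt d\,a$, whenever the learning rates have bounded sum. Theorem 1 then holds with $\mathbf 1_{\mathcal R}=1$, for every label distribution of Sec. 2 and every relation between $n$ and $d$. App. E gives an example with $n=d^2$ in which the run is regular with high probability, the weights move by a fixed fraction of their norm, and the generalization gap stays positive.

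Finally, the NIW need not be optimized exactly. It can follow its gradient, as in Ref. [1].

**Theorem 3 (Gradient descent on the NIW).** *Let $J=1$, let all $h_t$ be equal, and let $N\to\infty$. Replace the minimization in Eq. (1) by $w_1=0$ and $w_{t+1}=w_t-\eta\,\partial_wL(\theta_t,w_t)$, with $\alpha=\eta\sigma^2\in(0,2)$ fixed. For any deterministic $t\to\infty$, Theorem 1 holds for $\sigma\sqrt n\,w_t$, with $\mathsf C$ replaced by the test error of*

$$
\bar f_t=\sum_{j=1}^{t-1}\alpha(1-\alpha)^{j-1}f_{t-j}.
$$

The mechanism behind these results is as follows. A training residual consists of a test residual and the network's response to the force that this sample exerted earlier. In a delocalized network the response is linear and is the same for all samples, whatever the optimizer does. The node cancels the force in the direction $U$ of sample space. There is then no response in that direction, and only test residuals remain. The proofs are given in Apps. A–D.

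## 5 Conclusions

On regular runs with noisy gradients and Gaussian inputs, the relation suggested in Ref. [1] is an identity. A frozen output NIW is suppressed down to a Gaussian floor, and the height of that floor is set by the test error. A fresh node reads the training error instead.

Several questions remain. Our limits come without rates, and we do not treat nodes in hidden layers or gradient noise that comes only from mini-batches. For fully connected networks with two or more hidden layers, and for unnormalized gradient descent in general, regularity is a condition on the run that we have not derived from the dynamics.

## A Changes of Measure

Constants $C$ depend only on $K,J,p$ and the test functions. Constants $C_k$ may also depend on $k$. We freely use the Gaussian Poincaré inequality $\operatorname{Var}(g)\le\langle|\nabla g|^2\rangle$ and Gaussian concentration for Lipschitz functions.

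**Reduction.** We may assume that every run is regular. Indeed, modify the optimizer to keep its current parameters forever once its next proposal would violate (R1)–(R3). If the first proposal is not delocalized, it uses a fixed delocalized parameter instead; if none exists, $\mathcal R$ is empty. The original and modified processes agree on $\mathcal R\in\mathcal T$. After this reduction, $\langle e_t^4\rangle\le C$ always.

**A family of laws.** For an orthogonal projection $\Pi$ acting on the first $k$ residuals, let $\mathbb P_\Pi$ be the law of the data and transcript when

$$
G_t=\sum_{i\le k}(\Pi r_t)_i\,\psi_t(x_i)+\sum_{i>k}r_{t,i}\,\psi_t(x_i)+h_t^{-1/2}B_t .
$$

Three cases matter.

- $\Pi=I$ gives $\mathbb P^{\rm free}$, training without nodes. The samples are exchangeable.
- $\Pi=0$ gives $\mathbb P^{\rm cav}$. The first $k$ samples are independent of the transcript.
- $\Pi=I-UU^T$, with $U$ a uniform $k\times J$ frame, gives $\mathbb P^{(k)}$. By Eq. (2), $\mathbb P^{(n)}$ is the process of interest.

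Under the first two laws we carry $U$ as an independent variable. We pad $U$ with zero rows and always put $\tau_t=U^Tr_t$.

Suppose a second law adds $h_t^{-1/2}m_t$ to $G_t$, where $m_t$ is determined by the data, the nodes and the past. In terms of the noises of the first law, its density is

$$
\Lambda(m)=\exp\sum_t\Big(m_t\cdot B_t-\tfrac12|m_t|^2\Big). \tag{4}
$$

Its relative entropy is the mean of $\frac12\sum_t|m_t|^2$ under the second law. If, under the first law, $\mathbb E\sum|m_t|^2$ is bounded and $\mathbb E\sum|m_t-m'_t|^2\to0$, then $\log\Lambda(m)-\log\Lambda(m')\to0$ in $L^1$. This follows from orthogonality of martingale increments and Cauchy–Schwarz.

**Lemma 1.** *Uniformly in $\Pi,t,n$ and $i\le k$, we have $\mathbb E_\Pi r_{t,i}^4\le C_k$ and ${\rm KL}(\mathbb P_\Pi\|\mathbb P^{\rm cav})\le C_k$.*

*Proof.* The shift is $m_t=\sqrt{h_t}\sum_{i\le k}(\Pi r_t)_i\psi_t(x_i)$. Let $Z_t$ be the log density of the steps before $t$, and put $X=f_t(x_i)^2/4K^2$. Since $f_t$ is centered and $K$-Lipschitz,

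$$
\mathbb E_\Pi e^{X-Z_t}=\mathbb E^{\rm cav}e^X\le\sqrt2 .
$$

Thus $\mathbb E_\Pi(X-Z_t)_+^2\le C$. In terms of the noises of $\mathbb P_\Pi$, we have $Z_t=\sum_{s<t}(m_s\cdot B_s+|m_s|^2/2)$.

Let $\Omega=\{|x_i|\le2\sqrt d\text{ for all }i\le k\}$ and $A_t=\mathbb E_\Pi[\mathbf 1_\Omega\sum_{i\le k}r_{t,i}^4]$. On $\Omega$, $|m_s|^2\le C_kh_s\sum_{i\le k}r_{s,i}^2$. Using $X\le(X-Z_t)_++|Z_t|$, we get

$$
A_t\le C_k+C_k\,\mathbb E_\Pi\Big[\mathbf 1_\Omega\Big(\sum_{s<t}|m_s|^2\Big)^2\Big]\le C_k+C_k\sum_{s<t}h_sA_s .
$$

Gronwall's inequality gives $A_t\le C_k$. The complement of $\Omega$ contributes a bounded amount, because $|f_t(x)|\le K(|x|+\sqrt d)$ and $\mathbb P(\Omega^c)\le ke^{-d/2}$. The entropy bound now follows from (R1) and Cauchy–Schwarz. ∎

For fixed $k$, the densities $d\mathbb P_\Pi/d\mathbb P^{\rm cav}$ are therefore uniformly integrable. This gives a *transfer principle*: a variable that is small in probability under $\mathbb P^{\rm cav}$, and bounded in $L^2(\mathbb P_\Pi)$, is small in $L^1(\mathbb P_\Pi)$.

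**Gram matrices.** Let $S_t=\langle\psi_t\psi_t^T\rangle$. Centering, (R1), (R2) and the Poincaré inequality give

$$
\operatorname{tr}S_t\le C,\qquad\|S_t\|_{\rm op}\le\delta^2,\qquad\operatorname{Var}(|\psi_t|^2)\le C\delta^2. \tag{5}
$$

Put $(D_t)_{ij}=\psi_t(x_i)\cdot\psi_t(x_j)-\mathbf 1_{i=j}\operatorname{tr}S_t$ for $i,j\le k$. Under $\mathbb P^{\rm cav}$, an off-diagonal entry has second moment $\mathbb E\operatorname{tr}S_t^2\le C\delta^2$. By (R1), all moments of the entries are bounded under every law. Transfer gives, for fixed $k$,

$$
\sup_{t,\Pi}\ \mathbb E_\Pi\|D_t\|_F^2\to0. \tag{6}
$$

**Time blocks.** Fix an integer $q$. Divide the steps into the level sets of $\lceil q\sum_{s\le t}h_s\rceil$, and cut further so that each $t_a$ begins a block. There are at most $qK+p+1$ blocks. Let $\bar t$ be the first step in the block of $t$.

In each block, the $h_t$ with $t\ne\bar t$ sum to less than $1/q$. Hence (R3) gives $\sum_th_t\|f_t-f_{\bar t}\|_2^4\le K/q$, and Hölder's inequality gives

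$$
\sum_th_t\|f_t-f_{\bar t}\|_2^j\le Kq^{-j/4},\qquad j=1,2. \tag{7}
$$

Transfer with $k=1$ yields

$$
\lim_{q\to\infty}\limsup_{n\to\infty}\sum_th_t\,\mathbb E^{\rm free}(r_{t,1}-r_{\bar t,1})^2=0. \tag{8}
$$

We call an error *negligible* if it tends to zero in probability in this order of limits.

For a block $I$, let $f_I,e_I,r_I,\tau_I$ be the values at its first step. Define

$$
b_I(x)=\sum_{t\in I}\sqrt{h_t}\,\psi_t(x)\cdot B_t,\qquad\kappa_I=\sum_{t\in I}h_t\operatorname{tr}S_t,\qquad V(x,y)=(e_I,b_I)_I .
$$

The $B_t$ here are the noises of the reference law in use.

## B Local Fields on a Test Sample

We work under $\mathbb P^{\rm cav}$, with $k,q$ fixed, along a subsequence with a constant number of blocks. Let $\mu$ be the law of $V$ under $\langle\cdot\rangle$. It is a random measure, independent of the first $k$ samples. Burkholder's inequality at each $x$ and (R1) give

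$$
\mathbb E\langle b_I^4\rangle+\mathbb E\langle|\nabla b_I|^4\rangle\le C. \tag{9}
$$

Thus $(\mu,\kappa)$ is tight, with the Wasserstein-2 topology on $\mu$.

**Lemma 2.** *Every limit in law of $(\mu,\kappa)$ almost surely has the following form. Under $\mu$, the $b_I$ are independent $\mathcal N(0,\kappa_I)$ variables, and*

$$
e=e^0+Rb,
$$

*where $e^0$ is independent of $b$ and $R$ is a strictly lower triangular matrix determined by $\mu$.*

The vector $e^0$ need not be Gaussian, and $\mu$ need not be deterministic.

*Proof.* **Covariances.** If $g_t(x,y)$ is determined before $B_t$ is drawn, Eq. (5) gives

$$
\mathbb E\Big(\sum_t\sqrt{h_t}\,\langle g_t\psi_t\rangle\cdot B_t\Big)^2\le\delta^2\sum_th_t\,\mathbb E\|g_t\|_2^2 .
$$

Hence the following tend to zero in probability: $\langle yb_I\rangle$, $\langle e_Ib_{I'}\rangle$ for $I\le I'$, and $\langle b_Ib_{I'}\rangle$ for $I\ne I'$. The same bound removes the cross terms in $\langle b_I^2\rangle$. Its diagonal terms are $h_tB_t^TS_tB_t$, with conditional mean $h_t\operatorname{tr}S_t$ and conditional variance at most $Ch_t^2\delta^2$. Therefore $\langle b_I^2\rangle-\kappa_I\to0$ in probability.

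**A Hessian bound.** Let $P_s$ be the Ornstein–Uhlenbeck semigroup. We use the standard relations

$$
\nabla P_sg=e^{-s}P_s\nabla g,\qquad|\nabla P_sg|^2\le\frac{P_s|g|^2}{e^{2s}-1},\qquad\|g-P_sg\|_2^2\le s\langle|\nabla g|^2\rangle .
$$

Applying the first two to directional derivatives of the components $\psi_{t,j}$ gives

$$
Q_t:=\sum_j(\nabla^2P_s\psi_{t,j})^2\preceq c_s^2\,P_s(\nabla\psi_t^T\nabla\psi_t),\qquad c_s=\frac{e^{-s}}{\sqrt{e^{2s}-1}} .
$$

By Jensen's inequality, $\langle\operatorname{tr}Q_t^2\rangle\le c_s^4\langle\|\nabla\psi_t\|_{\rm op}^2\|\nabla\psi_t\|_F^2\rangle\le Cc_s^4\delta^2$.

At each $x$, the matrix $\nabla^2P_sb_I$ is a sum of symmetric, conditionally centered Gaussian increments $H_t$, with conditional second moment $h_tQ_t$. Let $X$ be the sum before step $t$. Wick's formula and the inequality $\operatorname{tr}XHXH\le\operatorname{tr}X^2H^2$ give

$$
\mathbb E_{B_t}\operatorname{tr}(X+H_t)^4\le\operatorname{tr}X^4+6h_t\operatorname{tr}X^2Q_t+3h_t^2\operatorname{tr}Q_t^2 .
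$$

By Cauchy–Schwarz, $(\mathbb E\langle\operatorname{tr}X^4\rangle)^{1/2}$ grows by at most $Ch_tc_s^2\delta$ at step $t$. Summing over $t$,

$$
\big(\mathbb E\langle\|\nabla^2P_sb_I\|_{\rm op}^4\rangle\big)^{1/4}\le Cc_s\sqrt\delta. \tag{10}
$$

**Integration by parts.** Fix $I$ and let $v=\int_0^\infty\nabla P_sb_I\,ds$. Since $b_I$ is centered, $\langle b_Ig\rangle=\langle v\cdot\nabla g\rangle$ for every $g$ with $g,\nabla g\in L^2$. As $\int_0^\infty c_s\,ds=1$, Eqs. (9) and (10) give

$$
\mathbb E\langle|v|^4\rangle\le C,\qquad\mathbb E\langle\|\nabla v\|_{\rm op}^4\rangle\to0 .
$$

Fix a real vector $\xi=(\xi',\xi'')$, and put

$$
\zeta=\sum_{I'}(\xi'_{I'}f_{I'}+\xi''_{I'}b_{I'}),\qquad\chi(x)=\mathbb E\big[e^{-\mathrm iy\sum_{I'}\xi'_{I'}}\,\big|\,x\big].
$$

Let $\zeta_s$ be $\zeta$ with each $b_{I'}$ replaced by $P_sb_{I'}$. For fixed $s>0$,

$$
\langle b_I(P_s\chi)e^{\mathrm i\zeta_s}\rangle=\langle(v\cdot\nabla P_s\chi)e^{\mathrm i\zeta_s}\rangle+\mathrm i\langle(v\cdot\nabla\zeta_s)(P_s\chi)e^{\mathrm i\zeta_s}\rangle .
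$$

The function $\chi$ is deterministic and $|\chi|\le1$. So $v\cdot\nabla P_s\chi$ is a martingale sum at each $x$, and (R2) gives $\mathbb E\langle|v\cdot\nabla P_s\chi|^2\rangle\le K\delta^2/(e^{2s}-1)$. The first term therefore vanishes.

In the second term, $v\cdot\nabla\zeta_s$ has mean $\langle b_I\zeta_s\rangle$. Its variance is at most

$$
2\langle\|\nabla v\|_{\rm op}^2|\nabla\zeta_s|^2\rangle+2\langle\|\nabla^2\zeta_s\|_{\rm op}^2|v|^2\rangle,
$$

whose expectation vanishes by (R1), (R2), Eq. (9) and Eq. (10). This bound holds however the later $f_{I'}$ depend on the noises. We conclude that

$$
\langle b_I(P_s\chi)e^{\mathrm i\zeta_s}\rangle-\mathrm i\langle b_I\zeta_s\rangle\langle(P_s\chi)e^{\mathrm i\zeta_s}\rangle\to0\quad\text{in probability}.
$$

We now remove the smoothing. By Eq. (9), replacing $\zeta_s$ by $\zeta$ costs $\sqrt s$ times a tight variable. So does replacing $P_s\chi$ by $\chi$: for $g=e^{\mathrm i\zeta}$ or $g=b_Ie^{\mathrm i\zeta}$,

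$$
|\langle(\chi-P_s\chi)g\rangle|=|\langle\chi(g-P_sg)\rangle|\le\sqrt s\,\langle|\nabla g|^2\rangle^{1/2}.
$$

Letting $s\to0$ after $n\to\infty$, and using $\langle yb_I\rangle\to0$, we obtain

$$
\langle b_Ie^{\mathrm i\xi\cdot V}\rangle-\mathrm i\langle b_I\,\xi\cdot V\rangle\langle e^{\mathrm i\xi\cdot V}\rangle\to0\quad\text{in probability}. \tag{11}
$$

**The limit.** The covariances and the left side of Eq. (11) are continuous functions of $\mu$. Almost surely, the limit therefore satisfies the corresponding exact identities for all rational $\xi$, and hence for all $\xi$.

Let $A=\int eb^Td\mu$, which is strictly lower triangular, and view $\kappa$ as a diagonal matrix. Eq. (11) says that the characteristic function satisfies $\nabla_{\xi''}\hat\mu=-(A^T\xi'+\kappa\xi'')\hat\mu$. Thus

$$
\hat\mu(\xi',\xi'')=\hat\mu(\xi',0)\exp\big(-\xi'\cdot A\xi''-\tfrac12\xi''\cdot\kappa\xi''\big).
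$$

If $\kappa_I=0$, then $b_I=0$ and column $I$ of $A$ vanishes. Set $R=A\kappa^+$, with $\kappa^+$ the pseudoinverse, so that $R\kappa=A$. The characteristic function of $(e-Rb,b)$ is then a function of $\xi'$ times $\exp(-\frac12\xi''\cdot\kappa\xi'')$. ∎

## C Derivation of the Equipartition Law

Throughout, $Y$ is any sequence of $\mathcal T$-measurable variables with $|Y|\le1$, and $\tau=(\tau_{t_1},\dots,\tau_{t_p})$.

**Step 1: nodes supported on $k$ samples.** We claim that for fixed $k\ge J$,

$$
\mathbb E^{(k)}[Y\Phi(\tau)]-\mathbb E^{\rm cav}[Y\Phi(\tau)]\to0,\qquad\mathbb E^{\rm free}Y-\mathbb E^{\rm cav}Y\to0. \tag{12}
$$

By dominated convergence we may fix $U$, and hence $\Pi$. Let $\Lambda=d\mathbb P_\Pi/d\mathbb P^{\rm cav}$. In its shift $m_t$, replace $r_t$ by $r_{\bar t}$ and call the result $\bar m_t$. Hölder's inequality and Eq. (7) give

$$
\mathbb E^{\rm cav}\sum_t|m_t-\bar m_t|^2\le C_k\,\mathbb E^{\rm cav}\sum_th_t\|f_t-f_{\bar t}\|_2\le C_kq^{-1/4}.
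$$

Together with Eq. (6), this shows that $\log\Lambda-\log\Lambda_*$ is negligible, where

$$
\Lambda_*=\exp\sum_I\Big((\Pi\mathbf e_I)\cdot\mathbf b_I-\tfrac12\kappa_I|\Pi\mathbf e_I|^2\Big).
$$

The vectors $\mathbf e_I,\mathbf b_I\in\mathbb R^k$ list the values on the first $k$ samples. Given $(\mu,\kappa,Y)$, these samples give $k$ independent draws from $\mu$.

Pass to a subsequence along which $(\mu,\kappa,Y)$ converges in law and the block indices of the $t_a$ are constant. In the limit, condition on $(\mu,\kappa,Y)$ and on $\mathbf e^0$. By Lemma 2, the $\mathbf b_I$ are independent $\mathcal N(0,\kappa_II_k)$ vectors, and $\mathbf e_I$ depends only on earlier ones. Hence $\Lambda_*$ has mean one. Under the law tilted by $\Lambda_*$, the vectors

$$
\tilde{\mathbf b}_I=\mathbf b_I-\kappa_I\Pi\mathbf e_I
$$

have the law that the $\mathbf b_I$ had before tilting, and

$$
\mathbf e_I=\mathbf e_I^0+\sum_{I'<I}R_{II'}\tilde{\mathbf b}_{I'}+\sum_{I'<I}A_{II'}\,\Pi\mathbf e_{I'}. \tag{13}
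$$

Since $U^T\Pi=0$, the last sum disappears on applying $U^T$. The tilt therefore leaves the law of $(U^T\mathbf e_I)_I$ unchanged. In the limit, $\mathbb E[Y\Lambda_*\Phi(\tau)]=\mathbb E[Y\Phi(\tau)]$.

It remains to justify passing to the limit. Let $\varepsilon_\lambda=\sup_n\mathbb E^{\rm cav}(\Lambda-\lambda)_+$, which vanishes as $\lambda\to\infty$ by Lemma 1. Replacing $\Lambda$ by $\Lambda_*\wedge\lambda$ costs at most $C\varepsilon_\lambda+o_q(1)$ as $n\to\infty$. The truncated integrand is bounded and continuous, so its expectation converges. In the limit, $\mathbb E\Lambda_*=1$ and $\mathbb E(\Lambda_*\wedge\lambda)\ge1-\varepsilon_\lambda-o_q(1)$, so removing the truncation has the same cost.

Letting $q\to\infty$ and then $\lambda\to\infty$ proves the first claim. The second follows in the same way with $\Pi=I$ and $\Phi=1$.

**Step 2: an entropy bound independent of $k$.** Let $\Lambda_k=d\mathbb P^{(k)}/d\mathbb P^{\rm free}$. Its shift is $m_t=-\sqrt{h_t}\,\Psi_t^TU\tau_t$, so

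$$
|m_t|^2\le h_t(C+\|D_t\|_F)|\tau_t|^2 .
$$

We have $\mathbb E^{\rm cav}|\tau_t|^2=J\,\mathbb E^{\rm cav}\mathcal E_t\le C$. Apply Eq. (12) along an arbitrary sequence of steps, using the fourth moment bound of Lemma 1 to truncate. This gives $\limsup_n\sup_t\mathbb E^{(k)}|\tau_t|^2\le C$. The term with $D_t$ vanishes by Eq. (6) and Lemma 1. Thus $\limsup_n{\rm KL}(\mathbb P^{(k)}\|\mathbb P^{\rm free})\le C$, and for $\lambda>1$,

$$
\limsup_n\ \mathbb E^{\rm free}(\Lambda_k-\lambda)_+\le\frac C{\log\lambda}\qquad\text{for every fixed }k. \tag{14}
$$

**Step 3: from $k$ samples to $n$ samples.** We work under $\mathbb P^{\rm free}$, where $U$ is independent of the run. For a uniform unit vector $u\in\mathbb R^k$, fixed vectors $v_i$, an integer $j\ge1$ and a symmetric matrix $H$,

$$
\mathbb E\Big|\sum_iu_iv_i\Big|^{2j}\le\frac{C_j}k\sum_i|v_i|^{2j},\qquad
\mathbb E(u^THu)^2=\frac{(\operatorname{tr}H)^2+2\|H\|_F^2}{k(k+2)} .
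$$

Combine these with exchangeability, Lemma 1 for one sample, and Eq. (6) for two samples. Uniformly in $t$ and in $J\le k\le n$, we get

$$
\mathbb E|\tau_t|^4+\mathbb E\|\Psi_t^TU\|_F^8\le C,\qquad\mathbb E\|U^TD_tU\|_F^2\to0 .
$$

The off-diagonal entries in the last expression are handled by polarization.

Also $\mathbb E|\tau_t-\tau_{\bar t}|^2=J\,\mathbb E(r_{t,1}-r_{\bar t,1})^2$. Let $\bar m_t$ be the shift with $\tau_t$ replaced by $\tau_{\bar t}$. By Hölder's inequality,

$$
\mathbb E\sum_t|m_t-\bar m_t|^2\le C\Big(\sum_th_t\,\mathbb E|\tau_t-\tau_{\bar t}|^2\Big)^{1/2}. \tag{15}
$$

By Eq. (8), it follows that

$$
\log\Lambda_k=-\sum_I\Big(\tau_I\cdot\beta_I+\tfrac12\kappa_I|\tau_I|^2\Big)+\text{error},\qquad\beta_I=U^T\big(b_I(x_i)\big)_{i\le k}, \tag{16}
$$

with an error that is negligible uniformly in $J\le k\le n$.

Fix $q$ and let $V_i=V(x_i,y_i)$. These vectors are exchangeable, and have bounded fourth moments by Lemma 1 and Burkholder's inequality. Put $\mathsf Q_k=k^{-1}\sum_{i\le k}V_iV_i^T$. The variance formula for sampling without replacement gives $\mathbb E\|\mathsf Q_k-\mathsf Q_n\|_F^2\le C_q/k$.

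Write $U=Z(Z^TZ)^{-1/2}$, with $Z$ a standard Gaussian $k\times J$ matrix. Given the data and the run, $(\tau_I,\beta_I)_I$ equals $(Z^TZ/k)^{-1/2}$ times a matrix with independent $\mathcal N(0,\mathsf Q_k)$ rows. The prefactor tends to $I_J$ as $k\to\infty$.

So the conditional expectations of a bounded continuous function of $(\kappa_I,\tau_I,\beta_I)_I$, computed with $k$ and with $n$, differ in $L^1$ by $o_k(1)$, uniformly in $n\ge k$. Set $T_k=\mathbb E^{\rm free}[Y(\Lambda_k\wedge\lambda)\Phi(\tau)]$, with $\tau$ built from the $k\times J$ frame. Using Eq. (16) and then letting $q\to\infty$, we obtain

$$
\lim_{k\to\infty}\limsup_n|T_k-T_n|=0\qquad\text{for every }\lambda .
$$

Taking $Y=\Phi=1$ shows that Eq. (14) holds for $\Lambda_n$ as well. Thus $\Lambda_n$ is uniformly integrable, and the truncation can be removed on both sides. Together with Eq. (12),

$$
\lim_{k\to\infty}\limsup_n\Big|\mathbb E^{(n)}[Y\Phi(\tau)]-\mathbb E^{\rm cav}[Y\Phi(\tau)]\Big|=0, \tag{17}
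$$

where the second term removes $k$ samples and uses a $k\times J$ frame.

**Proof of Theorem 1.** Under $\mathbb P^{\rm cav}$ and given $\mathcal T$, the vectors $(r_{t_a,i})_{a\le p}$, $i\le k$, are i.i.d. They have second moment matrix $\mathsf C$ and bounded fourth moments. The Gaussian representation of $U$ and the law of large numbers give

$$
\mathbb E^{\rm cav}[\Phi(\tau)\mid\mathcal T]=\mathcal N_{\mathsf C}(\Phi)+o_k(1),
$$

uniformly in $n$ and in the transcript. Apply Eq. (17) to the pairs $(Y,\Phi)$ and $(Y\mathcal N_{\mathsf C}(\Phi),1)$, and subtract. This yields

$$
\mathbb E^{(n)}\big[Y\big(\Phi(\tau)-\mathcal N_{\mathsf C}(\Phi)\big)\big]\to0 .
$$

Choosing $Y$ to be the sign of $\mathbb E^{(n)}[\Phi(\tau)\mid\mathcal T]-\mathcal N_{\mathsf C}(\Phi)$ proves the first claim for $\tau$. Since $\tau$ is tight and $\mathcal N_{\mathsf C}$ is symmetric, Eq. (2) gives it for $\sigma\sqrt n\,w$.

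Finally, Eqs. (12) and (17) give $\mathbb E^{(n)}Y-\mathbb E^{\rm free}Y\to0$ for every sequence $Y$. This is the total variation claim. ∎

**Proof of Theorem 3.** Put $\tilde\tau_t=-|\mathsf E|w_t$ and $\alpha'=\eta|\mathsf E|^2/n$. The update reads $\tilde\tau_{t+1}=(1-\alpha')\tilde\tau_t+\alpha'\tau_t$. With $\tau_s=0$ for $s\le0$, its solution is

$$
\tilde\tau_t=\sum_{j\ge1}\alpha'(1-\alpha')^{j-1}\tau_{t-j}. \tag{18}
$$

The density $\tilde\Lambda$ of this process relative to $\mathbb P^{\rm free}$ is that of Step 2, with $k=n$ and $\tau_t$ replaced by $\tilde\tau_t$. Under $\mathbb P^{\rm free}$, $\alpha'$ is independent of $U$ and the run, and tends to $\alpha$. We may therefore restrict to $|1-\alpha'|\le\varrho$ for a fixed $\varrho<1$.

Fix $j$. The steps $t$ and $t-j$ share a block for all but $j(qK+p+1)$ values of $t$, and $h_t\le K/N\to0$. So Eq. (8) gives $\sum_th_t\mathbb E(\tau_t-\tau_{t-j})^2\to0$. The weights in Eq. (18) sum to one and decay geometrically. Hence $\sum_th_t\mathbb E(\tau_t-\tilde\tau_t)^2\to0$, and $\tilde\tau_t$ has bounded fourth moments.

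As in Eq. (15), it follows that $\tilde\Lambda-\Lambda_n\to0$ in probability. Both densities have mean one and $\Lambda_n$ is uniformly integrable, so

$$
\mathbb E|\tilde\Lambda-\Lambda_n|=2\,\mathbb E(\Lambda_n-\tilde\Lambda)_+\to0 .
$$

We may thus evaluate Eq. (18) under $\mathbb P^{(n)}$. Its tail $j>p$ is $O(\varrho^p)$ in $L^2(\mathbb P^{\rm free})$, hence small in probability under $\mathbb P^{(n)}$. Apply Theorem 1 at the steps $t-1,\dots,t-p$ and let $p\to\infty$. The resulting variance is $\langle(\bar f_t-y)^2\rangle+o(1)$. ∎

## D Further Details on MLPs

**Proof of Theorem 2.** Constants here depend on $K_0,D,\phi$.

(a) Let $\mathsf g^{(\ell)}=\partial F/\partial z^{(\ell)}$ be the local gradient. The norm bounds show that $\|\nabla z^{(\ell)}\|_{\rm op}$, $\|\nabla x^{(\ell)}\|_{\rm op}$, $|\mathsf g^{(\ell)}|$ and $|\partial F/\partial x^{(\ell)}|$ are at most $C$. Also $|x^{(\ell)}|\le C(\sqrt d+|x|)$. Differentiating the backpropagation formula gives

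$$
\nabla\mathsf g^{(\ell)}=\operatorname{diag}\Big(\phi''(z^{(\ell)})\odot\frac{\partial F}{\partial x^{(\ell)}}\Big)\nabla z^{(\ell)}+\operatorname{diag}\big(\phi'(z^{(\ell)})\big)W_{\ell+1}^T\nabla\mathsf g^{(\ell+1)},
$$

with no second term when $\ell=D$. By induction, $\|\nabla\mathsf g^{(\ell)}\|_{\rm op}\le C\pi$ and $\|\nabla\mathsf g^{(\ell)}\|_F\le C$. Since $\nabla f=\Sigma^{1/2}W_1^T\mathsf g^{(1)}$, we get $|\nabla f|\le C$ and $\|\nabla^2f\|_{\rm op}\le C\pi$.

Before centering, the blocks of $\psi$ are $\mathsf g^{(\ell)}(x^{(\ell-1)})^T/\sqrt d$ and $x^{(D)}/\sqrt d$. The product rule gives

$$
|\psi|+\|\nabla\psi\|_F\le C\Big(1+\frac{|x|}{\sqrt d}\Big),\qquad
\|\nabla\psi\|_{\rm op}\le C\Big(1+\frac{|x|}{\sqrt d}\Big)\pi+\frac C{\sqrt d}.
$$

These bounds survive centering and restriction to a subset of the parameters. Since $\pi\le C$ and $\langle\pi\rangle\le\delta'_n$, Cauchy–Schwarz gives (R2).

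(b) Here $\pi=\|a\|_\infty\le2K_0/\sqrt d$, so (a) applies at every step. We have $\nabla f=\Sigma^{1/2}W^T(a\odot\phi'(Wx^{(0)}))$. The Poincaré inequality gives

$$
\|f_{t+1}-f_t\|_2\le C\Big(\|\Delta W_t\|_{\rm op}+|\Delta a_t|+\frac{\|\Delta W_t\|_F}{\sqrt d}\Big)\le C\big(\|\Delta W_t\|_{\rm op}+\sqrt d\,\|\Delta a_t\|_\infty\big).
$$

The path $f_t$ thus has bounded length in $L^2$, which implies (R3).

(c) On each block, the Euclidean norm of $\partial F/\partial x^{(\ell)}$ is at most $C$ times that of the corresponding block of $a$. The latter is $o(1)$. So (a) applies, and (R3) holds because $N$ is bounded. ∎

## E Additional Examples

**A memory relation.** Let $N$ be fixed and let every run be regular. Under $\mathbb P^{\rm free}$, define $A_{ts}=\mathbf 1_{s<t}\sqrt{h_s}\,\langle e_t\psi_s\rangle\cdot B_s$. Write $r_i=(r_{t,i})_{t\le N}$ and $e=(e_t)_{t\le N}$. For bounded Lipschitz $\Phi$,

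$$
\frac1n\sum_i\Phi\big((I-A)r_i\big)-\langle\Phi(e)\rangle\to0\quad\text{in probability}. \tag{19}
$$

For random feature models, the covariance form of this relation is derived in Ref. [15] under an assumption of Gaussian local fields.

To prove Eq. (19), use Step 1 with $k=2$, $\Pi=I$ and one step per block. By Eq. (5), computing $A$ with the cavity noises changes it by $o(1)$ in probability. By Eq. (13), the limits of $(I-A)r_1$ and $(I-A)r_2$ are, given $\mu$, independent draws from the law of $e$.

Put $X_i=\Phi((I-A)r_i)-\langle\Phi(e)\rangle$. The truncation argument of Step 1 gives $\mathbb E^{\rm free}X_1X_2\to0$, and exchangeability proves Eq. (19). Since $A$ is tight, Lemma 1 extends it to second moments.

**A regular run with a generalization gap.** Take $n=d^2$, and let the labels be uniform signs independent of $x$. Let

$$
F(x)=\frac1{\sqrt{2d}}\sum_{j=1}^{2d}(-1)^j\cos(W_j\cdot x),
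$$

where rows $2l-1$ and $2l$ of $W$ initially equal the $l$-th basis vector. Then $f_1=0$. Train $\theta=\sqrt d\,W$ by one step, $\theta_2=\theta_1-\gamma G_1$, with $h_t=1$ and a small fixed $\gamma>0$. We first work under $\mathbb P^{\rm free}$.

Up to sign, the entries of $\psi_1$ are the centered variables $x_{l'}\sin(x_l)/(\sqrt2\,d)$, where $x_l$ denotes a coordinate. By parity, each row of $S_1$ has at most four nonzero entries. Thus $\|S_1\|_{\rm op}=O(d^{-2})$, while $\operatorname{tr}S_1\to c:=\langle\sin^2x_l\rangle>0$.

View $\psi_1$ as a $2d\times d$ matrix. Its bilinear form on fixed unit vectors is a centered product of two sub-Gaussian variables, with subexponential norm $O(1/d)$. Bernstein's inequality and a net of size $e^{O(d)}$ give $\|G_1\|_{\rm op}\le C\sqrt d$ with probability tending to one. Hence $\|\Delta W\|_{\rm op}\le C\gamma$, and the run is regular by Theorem 2(b). Also $\|G_1\|_F\asymp d$, so $\|\Delta W\|_F/\|W\|_F\asymp\gamma$.

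Write $f_2=-\gamma\,\psi_1\cdot G_1+\rho$. Taylor's formula for $\nabla\rho$ and the Poincaré inequality give

$$
\|\rho\|_2^2\le\frac Cd\sum_j\Big(\langle(\Delta W_j\cdot x)^4\rangle+\|\Delta W\|_{\rm op}^2\langle(\Delta W_j\cdot x)^2\rangle\Big)\le C\gamma^4 .
$$

Moreover $G_1^TS_1B_1\to c$ in probability, because $(G_1-B_1)^TS_1B_1$ has second moment $n\operatorname{tr}S_1^3\to0$. Therefore $A_{21}=-\gamma c+O(\gamma^2)+o(1)$.

Since $\langle e_1^2\rangle=\langle e_1e_2\rangle=1$, Eq. (19) gives, in probability,

$$
\mathcal E_2-\frac1n\sum_ir_{2,i}^2=-2A_{21}-A_{21}^2+o(1)=2\gamma c+O(\gamma^2)+o(1).
$$

The gap is positive for small $\gamma$. Since $\Lambda_n$ is uniformly integrable, the same holds with the nodes attached. Frozen and fresh nodes thus give different readings in this example.

**Failure with a dominant unit.** Split the input as $(x_0,x')\in\mathbb R\times\mathbb R^n$, and let $f(x;\theta)=g(x_0)\,\theta\cdot x'/\sqrt n$. Here $g$ is smooth and bounded, and $g^2$ is not constant. Take independent uniform sign labels, $J=1$, $h_t=1$, $\theta_1=0$ and $\theta_2=-G_1$.

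Let $u$ be the node direction, $\Pi=I-uu^T$, $\Gamma=\Psi\Psi^T$, and $\mathbf y$ the label vector. Then

$$
\tau_2=u^T\Gamma\Pi\mathbf y-u^T\Psi B_1-u\cdot\mathbf y .
$$

Averaging over $\mathbf y$ and $B_1$ first gives

$$
\mathbb E\tau_2^2=1+\operatorname{tr}S+\mathbb E|\Gamma u|^2-\mathbb E(u^T\Gamma u)^2,\qquad
\mathbb E\mathcal E_2=1+\operatorname{tr}S+(n-1)\operatorname{tr}S^2 .
$$

Now $\mathbb E|\Gamma u|^2=\langle g^4\rangle+(n-1)\operatorname{tr}S^2+o(1)$ and $\mathbb E(u^T\Gamma u)^2\to\langle g^2\rangle^2$. Hence

$$
\mathbb E\tau_2^2-\mathbb E\mathcal E_2\to\operatorname{Var}(g^2)>0 .
$$

All moments of $\|\Psi\|_{\rm op}$ are bounded, so $\tau_2^2$ and $\mathcal E_2$ are uniformly integrable. The equipartition law therefore fails for this model, and the restriction to regular runs in Theorem 1 cannot simply be dropped.
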